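\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KK}{\mathsf{K}}

\title[Realizability of Prescribed Consensus Regions]{Realizability of Prescribed Consensus Regions in Discrete-Time Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
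This paper asks which sets can be the consensus region $\{\sigma\in\C: A+(1-\sigma)LC \text{ is Schur stable}\}$ of an observer-type protocol, when both the agent and the gain may be chosen. The targets are the finite unions of bounded Jordan domains with disjoint closures that are symmetric about the real axis. It is shown that a target is a consensus region if and only if its boundary is algebraic and the Riemann surface of each irreducible boundary curve carries a suitably defined inner function with poles only at infinity. Without the condition on the poles, the same criterion describes the targets that agents of a fixed dimension can approximate arbitrarily well. Moreover, every target with analytic boundary can be approximated within $e^{-cnq}$ by agents with $n$ states and $q\le n$ outputs, for large $q$. Up to the constant $c$, this rate is optimal if the boundary is also algebraic and two points of the target are mirror images in it. Finally, all three behaviors are found in one family of ovals, where exact realizability depends on the rationality of a parameter.
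\end{abstract}

\maketitle

\section{Introduction}

The stability analysis of a network of identical systems can often be split into two parts. The graph supplies finitely many eigenvalues, and the node dynamics supply a region of the complex plane that has to contain them. This approach is developed in \cite{pecora} for coupled oscillators and in \cite{ldch} for continuous-time multi-agent systems. In \cite{duan}, it is shown that the region can be disconnected. In \cite{ldc}, Li, Duan and Chen define the discrete-time consensus region of an observer-type protocol. They give an example in which the shape of the region makes consensus sensitive to a single edge, and they design protocols whose regions cover a disk. Conditions under which a protocol can cover a given range of eigenvalues are derived in \cite{gu,you}. Closely related sets are studied in D-decomposition \cite{gryazina,henrion} and in the theory of explicit time discretizations \cite{jeltsch}, where the Riemann surface of the characteristic polynomial is a basic tool. These works describe the region of a given system, or make it contain a given set.

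This paper considers the inverse question: which sets are consensus regions, and how large must an agent be to produce a given shape? The closest earlier results appear to be the following two. First, Hilbert's lemniscate theorem approximates any finite union of Jordan domains with disjoint closures by a set $\{|P|<1\}$ with $P$ a polynomial; see \cite{andrievskii,bishop} for rates and extensions. For real $P$ these sets are consensus regions, so no shape is excluded if both a small error and an unbounded dimension are accepted. Second, in their theory of root clustering, Gutman and Jury \cite{gutman} single out the transformable regions, for which a defining polynomial $r(\sigma,\bar\sigma)$ satisfies $r(\sigma,\overline{\sigma'})\ne0$ at all pairs of points of the region. That condition was introduced for a different purpose, but it reappears below.

More precisely, three results are proved for symmetric finite unions of bounded Jordan domains with disjoint closures. Theorem \ref{exact} gives a necessary and sufficient condition for such a set to be a consensus region. Theorem \ref{fixed} gives a necessary and sufficient condition for it to be a limit of consensus regions of agents of one fixed dimension. For analytic algebraic boundaries satisfying a nondegeneracy assumption, the latter condition turns out to be transformability. Theorems \ref{upper} and \ref{lower} show that a set with analytic algebraic boundary that is not transformable has best approximation error $e^{-\Theta(nq)}$, where $n$ and $q$ are the numbers of states and outputs and $q\le n$ is large. For these sets, accuracy $\varepsilon$ thus requires and is achieved with on the order of $\sqrt{\log(1/\varepsilon)}$ states, whereas a lemniscate needs degree at least of order $\log(1/\varepsilon)$. Throughout, the agent is part of the design. The negative results therefore hold for every agent, while the positive results do not concern an agent given in advance.

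Section 2 formulates the problem. Boundary surfaces and inner functions are introduced in Section 3. Exact realization is treated in Section 4, approximation in fixed dimension in Section 5, and approximation in growing dimension in Section 6. The results are applied to a family of ovals in Section 7, and conclusions are drawn in Section 8.

\section{Notations and Preliminaries}

For $Z\subset\C$, let $\overline Z$ be its closure and $Z^*=\{\bar\sigma:\sigma\in Z\}$. A matrix is Schur stable if its eigenvalues lie in the open unit disk. A pencil of type $(n,q)$ is an $n\times n$ matrix $M(\sigma)=M_0+\sigma M_1$ with $\operatorname{rank}M_1\le q$, and $\cS(M)$ is the set of $\sigma\in\C$ for which it is Schur stable.

For $f\in\C[z,\sigma]$ monic in $z$, let $\cS(f)$ be the set of $\sigma$ for which all roots of $f(\cdot,\sigma)$ lie in the open unit disk. Thus $\cS(f_1f_2)=\cS(f_1)\cap\cS(f_2)$. Such an $f$ is called \emph{balanced of type} $(\nu,d)$ if its total degree equals its degree in $z$ and is at most $\nu$, and its degree in $\sigma$ is at most $d$. Products of balanced polynomials are balanced. Any monic $f$ becomes balanced, with $\cS(f)$ unchanged, when $z$ is replaced by a sufficiently high power of $z$.

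\begin{lemma}[Hilbert; see {\cite[Theorem 5.5.8]{ransford}}]\label{hilbert}
Let $Z\subset\C$ be compact with connected complement, and let $V$ be a neighborhood of $Z$. There is a polynomial $Q$ with $|Q|<1$ on $Z$ and $|Q|>1$ outside $V$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.1]{gkvw}}, following \cite{kummert}]\label{det}
If $p\in\C[z_1,z_2]$ is nonconstant, has bidegree $(n_1,n_2)$ and satisfies $p(0,0)=1$, then $p=\det(I-T\operatorname{diag}(z_1I_{n_1},z_2I_{n_2}))$ for some complex matrix $T$.
\end{lemma}

\subsection{Problem Formulation}

The network of \cite{ldc} consists of agents and protocols
\begin{equation}\label{net}
\begin{aligned}
x_i^+&=Ax_i+BKv_i,\qquad y_i=Cx_i,\\
v_i^+&=(A+BK)v_i+L\sum_{j=1}^Nd_{ij}\bigl(C(v_i-v_j)-(y_i-y_j)\bigr),
\end{aligned}
\end{equation}
where $x_i,v_i\in\R^n$, $y_i\in\R^q$, and $(d_{ij})$ is the row-stochastic matrix of a graph with a directed spanning tree. Let $A+BK$ be Schur stable. By \cite{ldc}, consensus is reached when the eigenvalues of $(d_{ij})$ other than $1$ belong to the \emph{consensus region}
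\[
\cS=\{\sigma\in\C: A+(1-\sigma)LC\text{ is Schur stable}\}.
\]
This region is said to be of type $(n,q)$. Every real pencil of type $(n,q)$ has the form $A+(1-\sigma)LC$, and one may take $B=I$, $K=-A$. Hence the consensus regions of type $(n,q)$ are exactly the sets $\cS(M)$ with $M$ real of that type. The type can be increased by padding with zeros.

\begin{definition}
A \emph{target} is a nonempty set $\Omega=\Omega^*$ that is a finite union of bounded Jordan domains with disjoint closures. It is \emph{analytic} if its boundary curves are regular and real-analytic. It is \emph{algebraic} if some nonzero polynomial vanishes at $(\sigma,\bar\sigma)$ for all $\sigma\in\partial\Omega$. The error of a set $\cS$ is
\[
\Delta(\cS,\Omega)=\sup\{\dist(\sigma,\partial\Omega):\sigma\in(\cS\setminus\Omega)\cup(\Omega\setminus\cS)\},
\]
with $\sup\emptyset=0$. The infimum of the error over all consensus regions of type $(n,q)$ is denoted by $E_{n,q}(\Omega)$.
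\end{definition}

The complement of $\Ob$ is connected, so Lemma \ref{hilbert} and Runge's theorem apply to $\Ob$.

\begin{remark}
Apart from $\emptyset$ and $\C$, the only consensus regions that are not targets are those with two touching components. Indeed, the coefficients of the characteristic polynomial are bounded on $\cS$, so $\cS$ is bounded unless they are constant. The spectral radius $\rho(M(\sigma))$ is subharmonic. By the maximum principle, a Jordan curve lying in $\cS$, except possibly for one point, encloses only points of $\cS$. Each component is therefore simply connected. It is also semialgebraic, so its Riemann map from the unit disk extends continuously to the circle. If two points of the circle had the same image, the images of their radii would form a Jordan curve as above that encloses a point of $\partial\cS$. Thus the components are Jordan domains.
\end{remark}

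\begin{remark}
The eigenvalues of $(d_{ij})$ other than $1$ lie in the open unit disk. Prescribing only the part of $\cS$ in that disk yields no further shapes, since this part is the consensus region of $\operatorname{diag}(M(\sigma),\sigma)$. Real affine changes of $\sigma$ preserve the type, so every example below can be moved into the unit disk.
\end{remark}

The next lemma reduces all constructions to polynomials.

\begin{lemma}\label{real}
If $f$ is balanced of type $(\nu,d)$, then $\cS(f)\cap\cS(f)^*$ is a consensus region of type $(2\nu+2d,2d)$. Its error with respect to a target $\Omega$ is at most $\Delta(\cS(f),\Omega)$.
\end{lemma}

\begin{proof}
One may assume that $\nu=\deg f$. The polynomial $w^\nu f(1/w,\sigma)$ involves only monomials $w^j\sigma^k$ with $k\le j\le\nu$ and $k\le d$. So it equals $p(w,w\sigma)$, where $p(0,0)=1$ and $p$ has bidegree at most $(\nu,d)$. By Lemma \ref{det}, it equals $\det(I-wM(\sigma))$ with $M(\sigma)=T\operatorname{diag}(I,\sigma I)$, or with $M=0$ if $p$ is constant. Hence $\cS(M)=\cS(f)$. The real pencil with coefficients
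\[
\begin{bmatrix}\re M_j&-\im M_j\\ \im M_j&\re M_j\end{bmatrix},\qquad j=0,1,
\]
is similar to $\operatorname{diag}(M(\sigma),\overline{M(\bar\sigma)})$, which proves the first assertion. The second follows from $\Omega=\Omega^*$.
\end{proof}

Conversely, a real pencil $M$ of type $(n,q)$ with eigenvalues $z_i(\sigma)$ gives the polynomial
\begin{equation}\label{R}
R_M(\sigma,\tau)=\det\bigl(I-M(\sigma)\otimes M(\tau)\bigr)=\prod_{i,j}\bigl(1-z_i(\sigma)z_j(\tau)\bigr).
\end{equation}
It has no zero in $\cS(M)\times\cS(M)$, and it vanishes at $(\sigma,\bar\sigma)$ for $\sigma\in\partial\cS(M)$. Its degree in each variable is at most $nq$, because $M_1\otimes M(\tau)$ has rank at most $nq$.

\section{Boundary Surfaces and Inner Functions}

Let $\Omega$ be an algebraic target. It is then semialgebraic, and $\partial\Omega$ consists of finitely many regular analytic arcs and finitely many nonregular points. Let $r(\sigma,\tau)$ be a nonzero polynomial of least degree with $r(\sigma,\bar\sigma)=0$ on $\partial\Omega$. Each irreducible component of $\{r=0\}$ contains the points $(\sigma,\bar\sigma)$ of some boundary arc. It is therefore invariant under $(\sigma,\tau)\mapsto(\bar\tau,\bar\sigma)$.

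The compact Riemann surface $X$ of such a component is called a \emph{boundary surface}. The coordinate $\sigma$ gives a nonconstant meromorphic function $\chi$ on $X$, and the above symmetry gives an antiholomorphic involution $\iota$. The coordinate $\tau$ is then $\overline{\chi\circ\iota}$. A regular boundary arc belonging to $X$ lifts, through the graph of its Schwarz function \cite{davis}, to an arc of fixed points of $\iota$. Near this lift, $\chi$ is a local coordinate and $\chi(\iota x)$ is the Schwarz reflection of $\chi(x)$. By compactness, every point of $\partial\Omega$ is the image of a fixed point on some boundary surface.

\begin{definition}
Two points $\sigma,\sigma'\in\C$, possibly equal, form a \emph{mirror pair} if $r(\sigma,\overline{\sigma'})=0$. Equivalently, $\sigma=\chi(x)$ and $\sigma'=\chi(\iota x)$ for a point $x$ of some boundary surface.
\end{definition}

\begin{definition}
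A meromorphic function $u$ on a boundary surface is \emph{inner} if
\[
u(\iota x)=1/\overline{u(x)}\ \text{ for all }x,\qquad |u(x)|<1\ \text{ whenever }\chi(x)\in\Omega.
\]
It is \emph{integral} if each of its poles is a pole of $\chi$.
\end{definition}

An inner function has modulus one at the fixed points of $\iota$, so it is nonconstant. The first lemma extracts such a function from an eigenvalue that reaches the unit circle.

\begin{lemma}\label{norm}
Let $\beta$ be a regular boundary arc belonging to $X$. Let $f\in\C[z,\sigma]$ be nonzero, and suppose that $f(\cdot,\sigma)$ has all its roots in the closed unit disk for all but finitely many $\sigma\in\Omega$. Suppose that a nonconstant function $h$, holomorphic near a point of $\beta$, satisfies $f(h(\sigma),\sigma)=0$ and has modulus one on $\beta$. Then $X$ carries an inner function, which is integral if $f$ is monic in $z$.
\end{lemma}

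\begin{proof}
Let $x_0$ be the lift of the given point. Regard $h$ and the function field $\C(X)$ as lying in the field of meromorphic germs at $x_0$. The map $g\mapsto g^\#=\overline{g\circ\iota}$ is an automorphism of this field that preserves $\C(X)$. One has $hh^\#=1$ on the lifted arc, hence identically.

Let $m(z)=z^k+\dots+u$ be the minimal polynomial of $h$ over $\C(X)$. Both $m^\#(z)$ and $z^km(1/z)/u$ are the minimal polynomial of $1/h$. Comparing constant terms gives $u^\#=1/u$.

Since $m$ divides $f(z,\chi)$, the value $u(x)$ is, up to sign, a product of $k$ roots of $f(\cdot,\chi(x))$ for all but finitely many $x$. Thus $|u|\le1$ on $\chi^{-1}(\Omega)$. Near $x_0$ one of these roots is $h$, and $|h|<1$ on the side of $\Omega$ by the maximum principle. As $|u(x_0)|=1$, the function $u$ is nonconstant, and so $|u|<1$ on $\chi^{-1}(\Omega)$. If $f$ is monic, its roots are locally bounded in $\sigma$, and $u$ has no pole where $\chi$ is finite.
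\end{proof}

The other two lemmas serve to remove unwanted parts of a region.

\begin{lemma}\label{peak}
Let $p$ lie on the boundary of a closed disk with center $p_0$ that meets $\Ob$ at most in $p$. There is a polynomial $P$ with $P(p)=1$, $P'(p)(p_0-p)>0$, and $|P|<1$ on $\Ob\setminus\{p\}$.
\end{lemma}

\begin{proof}
After an affine change of variable, $p=0$ and $p_0=2$. On $\Ob$ one has $|\sigma-2|\ge2$, which gives $|1-\sigma|^2\ge1+|\sigma|^2/2$. Hence $|1-\sigma|^{-1}\le1-2c|\sigma|^2$ on $\Ob$ for some $c>0$. By Runge's theorem, some polynomial $Q$ is within $c$ of $(1-\sigma)^{-1}$ on $\Ob$. Since $(1-\sigma)^{-1}=1+\sigma+\sigma^2(1-\sigma)^{-1}$, the polynomial $P=1+\sigma+\sigma^2Q$ satisfies $|P|\le1-c|\sigma|^2$ there.
\end{proof}

\begin{lemma}\label{local}
Let $u_1,\dots,u_J$ be inner functions, one on each boundary surface of $\Omega$, and put $O=\bigcup_j\chi(\{1<|u_j|\le\infty\})$. For every finite set $Y\subset\C$ there are finitely many nonconstant polynomials $Q_i$, with $|Q_i|<1$ on $\Omega$, such that the set $\Lambda=\{\max_i|Q_i|\le1\}$ is compact and $\Lambda\setminus\Ob\subset O\setminus Y$.
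\end{lemma}

\begin{proof}
Note that $O\cap\Omega=\emptyset$. Near any $p\in\partial\Omega$, the target is a curvilinear sector of some opening $\omega\in[0,2\pi]$ between two half-branches of the boundary. Except at finitely many $p$, one has $\omega=\pi$.

Let $\beta$ be the half-branch that has $\Omega$ on its counterclockwise side. Its lift ends at a fixed point $x_0$ of a boundary surface, whose inner function is denoted by $u$. The function $-\ii\log(u/u(x_0))$ is real at fixed points. So there is a local coordinate $s$ at $x_0$ in which $\iota(s)=\bar s$, the lift is the positive axis, and
\[
|u|=\exp(-\im s^k),\qquad \chi=p+as^l(1+O(s)),
\]
with $a\ne0$ and integers $k,l\ge1$. The sign is determined by $|u|<1$ just above the positive axis. Put $\theta=\pi l/k$.

The ray $\arg s=\pi/k$ has $|u|=1$, so its image avoids $\Omega$. This image leaves $p$ at the counterclockwise angle $\theta$ from $\beta$, and therefore $\omega\le\theta$. On the sector $-\pi/k<\arg s<0$ one has $|u|>1$. Consequently, for each $\theta'<\theta$, the set $O$ contains all points near $p$ that lie on the outer side of $\beta$, up to the ray at angle $\theta'$ from it. The same conclusions hold for the other half-branch.

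If $\omega>\pi$, the choice $\theta'=\pi$ makes $O$ meet $\Omega$, which is impossible. If $\omega=\pi$, the choice $\theta'=2\pi/3$ for both half-branches shows that $O$ contains all points near $p$ outside $\Ob$.

If $\omega<\pi$, take $\theta'>0$ small enough for both half-branches and with $\omega+2\theta'<\pi$. Let $\Sigma$ and $\Sigma'$ be the tangent sector of $\Omega$ at $p$, widened on each side by $\theta'$ and $\theta'/2$, respectively. Near $p$ one has $\Sigma\setminus\Ob\subset O$. Apply Lemma \ref{peak} to two small disks touching the two edges of $\Sigma'$ at $p$ from outside. By the condition on the derivatives, the resulting polynomials satisfy $\max(|P_1|,|P_2|)>1$ at all points near $p$ outside $\Sigma$. Include $P_1,P_2$ among the $Q_i$.

Thus $\Ob$ has a bounded neighborhood $V$ such that every point of $V\setminus\Ob$ lies in $O$ or has $|Q_i|>1$ for some $i$. Shrink $V$ so that $V\setminus\Ob$ misses $Y$, and add the polynomial given by Lemma \ref{hilbert}.
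\end{proof}

\section{Exact Realization of Consensus Regions}

\noindent{\bf Algorithm 1.} Given an algebraic target with an integral inner function $u_j$ on each boundary surface $X_j$, a network \eqref{net} is obtained in three steps.
\begin{itemize}
\item[1)] Form $f_j(z,\sigma)=\prod_{x\in X_j,\ \chi(x)=\sigma}(z-u_j(x))$, counting multiplicities.
\item[2)] Take the $Q_i$ from Lemma \ref{local} with $Y=\emptyset$, and let $f=\prod_jf_j\prod_i(z-Q_i(\sigma))$.
\item[3)] Replace $z$ by a power of $z$ that makes $f$ balanced, and apply Lemma \ref{real}.
\end{itemize}

\begin{theorem}\label{exact}
A target is a consensus region if and only if it is algebraic and each of its boundary surfaces carries an integral inner function. In that case it is the region produced by Algorithm 1.
\end{theorem}

\begin{proof}
Suppose that $\Omega=\cS(M)$. By \eqref{R}, $\Omega$ is algebraic. Given a boundary surface, choose a short regular arc belonging to it near which the eigenvalues of $M(\sigma)$ are holomorphic. At each point of the arc some eigenvalue has modulus one. One branch $h$ has this property at uncountably many points, hence along the whole arc. It is nonconstant, since $|h|<1$ in $\Omega$. Lemma \ref{norm}, applied to $\det(zI-M(\sigma))$, gives an integral inner function.

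Conversely, let the $u_j$ be given. The coefficients of $f_j$ are rational functions of $\sigma$ without finite poles, so $f$ is a polynomial. Its roots are the values $u_j(x)$ with $\chi(x)=\sigma$ and the values $Q_i(\sigma)$. For $\sigma\in\Omega$, all of them lie in the open unit disk. A point $\sigma\in\partial\Omega$ is the image of a fixed point, so one root has modulus one. For $\sigma\notin\Ob$, one root has modulus greater than one by Lemma \ref{local}. Hence $\cS(f)=\Omega=\Omega^*$.
\end{proof}

\begin{corollary}\label{abel}
If a target is a consensus region, then on each boundary surface there are poles $x_j$ of $\chi$, not fixed by $\iota$, and integers $m_j\ge1$ such that $\sum_jm_j(\iota x_j-x_j)$ is a nonzero principal divisor. In particular, its boundary contains no arc of a line, a parabola or a hyperbola.
\end{corollary}

\begin{proof}
Take the divisor of an integral inner function. Its zeros are the images of its poles under $\iota$. On the three curves named, all points at infinity are real, that is, fixed by $\iota$.
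\end{proof}

\begin{example}
For the ellipse $\{a\zeta+b/\zeta:|\zeta|=1\}$ with $a>b>0$, the boundary surface is the $\zeta$-sphere, with $\chi=a\zeta+b/\zeta$ and $\iota\zeta=1/\bar\zeta$. Both preimages of an interior point lie in the unit disk, so $u=\zeta$ is inner and integral. The interior of the ellipse is thus a consensus region. By Corollary \ref{abel}, no polygon is a consensus region, in any dimension.
\end{example}

\section{Approximation with Agents of Fixed Dimension}

Eigenvalues of a pencil cannot have finite poles. This section shows that such poles can nevertheless be imitated, without increasing the dimension as the error decreases. The construction uses the slow modes familiar from low-gain integral control \cite{davison}.

Let $m,d,\ell\ge1$ and
\[
F(t,\sigma)=\sum_{j=0}^ma_j(\sigma)t^{m-j},\qquad \deg a_j\le d,\qquad a_0=\prod_{k=1}^s(\sigma-\sigma_k).
\]
Let $P_1,\dots,P_s$ be nonconstant polynomials of degree at most $\ell$ with $P_k(\sigma_k)=1$. Define the polynomials
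\[
G(z,\sigma)=z^{\ell(d-s)}\prod_{k=1}^s\bigl(z^\ell-P_k(\sigma)\bigr),\qquad b(\sigma)=G(1,\sigma)/a_0(\sigma),
\]
and
\begin{equation}\label{feta}
f_\eta(z,\sigma)=(z-1)^mG(z,\sigma)+b(\sigma)\sum_{j=1}^m\eta^ja_j(\sigma)(z-1)^{m-j}.
\end{equation}

\begin{proposition}\label{low}
The polynomial $f_\eta$ is balanced of type $(m+\ell d,\ell d)$. Let $Z_-$ and $Z_+$ be compact sets such that
\begin{itemize}
\item[a)] on $Z_-$, all $|P_k|<1$ and all roots of $F(\cdot,\sigma)$ have negative real part;
\item[b)] on $Z_+$, all $P_k\ne1$ and some root of $F(\cdot,\sigma)$ has positive real part.
\end{itemize}
Then $\cS(f_\eta)$ contains $Z_-$ and misses $Z_+$ for all small $\eta>0$.
\end{proposition}

\begin{proof}
The first assertion holds because $G$ is balanced of degree $\ell d$ and $\deg(ba_j)\le(\ell-1)s+d\le\ell d$. On $Z_-\cup Z_+$ one has $a_0b=G(1,\sigma)\ne0$. As $\eta\to0$, exactly $m$ roots of $f_\eta$ tend to $1$, and the others tend to the roots of $G$. On $Z_-$ the roots of $G$ lie in the open unit disk. Further,
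\[
\eta^{-m}f_\eta(1+\eta t,\sigma)=t^mG(1+\eta t,\sigma)+b\sum_{j=1}^ma_jt^{m-j}\longrightarrow b(\sigma)F(t,\sigma)
\]
locally uniformly. By Hurwitz's theorem, the $m$ roots near $1$ are $1+\eta t_i(\sigma)+o(\eta)$, uniformly on $Z_-\cup Z_+$, where the $t_i$ are the roots of $F$. Their moduli are $1+\eta\re t_i(\sigma)+o(\eta)$, and the assertion follows by compactness.
\end{proof}

\noindent{\bf Algorithm 2.} Given an algebraic target with an inner function $u_j$ on each boundary surface $X_j$, proceed as follows.
\begin{itemize}
\item[1)] Multiply each $u_j$ by a constant of modulus one so that $u_j\ne1$ over the nonregular points of $\partial\Omega$. Put $t_j=(u_j+1)/(u_j-1)$.
\item[2)] Let $F=a_0(\sigma)\prod_j\prod_{x\in X_j,\ \chi(x)=\sigma}(t-t_j(x))$, where $a_0$ is the monic least common denominator of the coefficients of the product.
\item[3)] For each zero $\sigma_k$ of $a_0$, take $P_k$ from Lemma \ref{peak} with $p=\sigma_k$. Take the $Q_i$ from Lemma \ref{local} with $Y=\bigcup_k\{P_k=1\}$.
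\item[4)] Apply Lemma \ref{real} to $f=f_\eta\prod_i(z^{\deg Q_i}-Q_i(\sigma))$, with $\eta>0$ small.
\end{itemize}

\begin{theorem}\label{fixed}
A target $\Omega$ satisfies $E_{n,q}(\Omega)=0$ for some $(n,q)$ if and only if it is algebraic and each of its boundary surfaces carries an inner function. In that case the regions produced by Algorithm 2 have a fixed type, and their errors tend to zero with $\eta$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} A zero of $a_0$ is the image of a point where some $u_j=1$. It therefore lies outside $\Ob$ or is a regular boundary point, so Lemma \ref{peak} applies in step 3). Note that $\re t_j<0$ where $|u_j|<1$ and $\re t_j>0$ where $1<|u_j|\le\infty$. Given $\varepsilon>0$, let $Z_-$ and $Z_+$ consist of the points of $\Omega$ and of $\Lambda\setminus\Omega$, respectively, at distance at least $\varepsilon$ from $\partial\Omega$. By Lemmas \ref{peak} and \ref{local}, these compact sets satisfy the hypotheses of Proposition \ref{low}. The factors $z^{\deg Q_i}-Q_i$ exclude all points outside $\Lambda$ and no point of $\Omega$. Hence $\Delta(\cS(f),\Omega)\le\varepsilon$ for small $\eta$. The type of $f$ does not depend on $\eta$.

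\emph{Necessity.} Let $M^{(k)}$ be real pencils of type $(n,q)$ whose regions $\cS_k$ have errors tending to zero. Each compact subset of $\Omega$ eventually lies in $\cS_k$, and each point outside $\Ob$ eventually lies outside $\cS_k$. Thus each point of $\partial\Omega$ is a limit of points of $\partial\cS_k$. Normalize the polynomials \eqref{R} to have coefficient vectors of norm one. A subsequence converges to a nonzero polynomial, which shows that $\Omega$ is algebraic. Further subsequences are taken below without comment.

Fix a boundary surface $X$. The eigenvalues of $M^{(k)}$ have boundedly many branch points, which may be assumed to converge on the Riemann sphere. So there is a disk $U$, meeting $\partial\Omega$ in a regular arc $\beta$ of $X$, on which the eigenvalues are holomorphic functions $z_{k,1},\dots,z_{k,n}$.

Choose a countably infinite set of points $p$ in a compact subarc of $\beta$. For each $p$ there are $p_k\to p$ and indices $i$ with $|z_{k,i}(p_k)|=1$. By a diagonal argument, the index for each $p$ is eventually independent of $k$. One index, say $i=1$, serves for infinitely many $p$.

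The branch $z_{k,1}$ may converge to a constant, so it has to be rescaled. Fix $p'\in U\cap\Omega$, put $\alpha_k=z_{k,1}(p')$, which has modulus less than one, and define
\[
h_k=\frac{z_{k,1}-\alpha_k}{1-\bar\alpha_kz_{k,1}},\qquad
g_k(z,\sigma)=c_k\det\bigl((z+\alpha_k)I-(1+\bar\alpha_kz)M^{(k)}(\sigma)\bigr).
\]
Here $c_k$ normalizes the coefficient vector, so that $g_k\to g\ne0$. The roots of $g_k$ are the images of the eigenvalues under an automorphism of the unit disk, and $h_k$ is one of them.

Let $b_k(\sigma)$ and $b_\infty(\sigma)$ be the coefficients of $z^n$ in $g_k$ and $g$. For $\sigma\in\Omega$ and large $k$, all $n$ roots of $g_k(\cdot,\sigma)$ lie in the unit disk, so all its coefficients are bounded by $2^n|b_k(\sigma)|$. Hence $b_\infty\not\equiv0$. Moreover, the roots of $g(\cdot,\sigma)$ lie in the closed unit disk whenever $\sigma\in\Omega$ and $b_\infty(\sigma)\ne0$.

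The functions $b_kh_k$ are roots of monic polynomials whose coefficients are uniformly bounded on $U$. They are therefore holomorphic and uniformly bounded, and converge to a holomorphic function $H$ by Montel's theorem. Thus $h_k\to h=H/b_\infty$ locally uniformly off the zeros of $b_\infty$, and $g(h,\sigma)=0$. Near $p'$ the $h_k$ are holomorphic and converge uniformly on a small circle, so $h(p')=\lim h_k(p')=0$. On the other hand, $|h(p)|=1$ at infinitely many of the chosen points. The real-analytic function $|H|^2-|b_\infty|^2$ therefore vanishes along $\beta$. So $h$ is nonconstant, and Lemma \ref{norm}, applied to $g$, gives an inner function on $X$.
\end{proof}

\begin{remark}
If $1\notin\Ob$, a single agent suffices and only the gain $L$ has to vary. To see this, multiply $F$ by $\sigma-1$ after step 2). Then $f(z,1)$ does not depend on $\eta$, and neither does the characteristic polynomial of $A=M(1)$. Only finitely many real similarity classes have this polynomial. Along a sequence $\eta\to0$ one can therefore use the same $A$, with $B=C=I$.
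\end{remark}

\begin{example}
Let the target be a convex polygon. The boundary surface of a side is the sphere, with $\chi$ the identity and $\iota$ the reflection in that side. A M\"obius map of the half-plane containing the polygon onto the unit disk is inner. So $E_{n,q}=0$ for some $(n,q)$, although the infimum is never attained.
\end{example}

If every boundary surface carries an inner function, then $\Omega$ contains no mirror pair, since $|u(x)|$ and $|u(\iota x)|$ cannot both be less than one. This is the transformability condition of \cite{gutman}. The next theorem is a converse. Its proof adapts the classical construction of Faber polynomials.

\begin{theorem}\label{mirror}
Let $\Omega$ be an analytic and algebraic target, and suppose that only finitely many mirror pairs consist of two distinct points of $\partial\Omega$. Then $E_{n,q}(\Omega)=0$ for some $(n,q)$ if and only if $\Omega$ contains no mirror pair.
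\end{theorem}

\begin{proof}
Assume that there is no mirror pair in $\Omega$. By Theorem \ref{fixed}, it suffices to construct an inner function on a given boundary surface $X$.

Let $\varphi$ map each component of $\Omega$ conformally onto the unit disk. It extends univalently across each boundary curve. Choose $a>0$ so small that $V_b=\{|\varphi|<e^b\}$ is a union of disjoint Jordan domains for $0<b\le3a$. Put $v=\log|\varphi|$ on $V_a$ and $v=a$ on the rest of the sphere.

For $x\in X$, write $\sigma=\chi(x)$ and $\sigma'=\chi(\iota x)$. The compact set $T=\chi^{-1}(\Ob)$ is the closure of $\chi^{-1}(\Omega)$, so $v(\sigma)\le0\le v(\sigma')$ on $T$. The difference $v(\sigma')-v(\sigma)$ vanishes on $T$ only when both points are on $\partial\Omega$. This happens on the lifted boundary curves and at finitely many other points, called exceptional. Indeed, the case $\sigma\ne\sigma'$ is covered by the hypothesis, while $\sigma=\sigma'$ off the lifted curves makes $(\sigma,\bar\sigma)$ a singular point of $\{r=0\}$.

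There are $c>0$ and an integer $k$ such that, on $T$,
\begin{equation}\label{gap}
v(\sigma')-v(\sigma)\ge
\begin{cases}
c|\sigma-\sigma'|&\text{near the lifted boundary curves},\\
c|s|^k&\text{near an exceptional point},\\
c&\text{elsewhere},
\end{cases}
\end{equation}
where $s$ is a local coordinate centered at the exceptional point. The first bound follows from $\varphi(\sigma')=1/\overline{\varphi(\sigma)}$. The second is the \L ojasiewicz inequality \cite[Theorem 6.4]{bierstone}: on a compact semianalytic set, the modulus of a real-analytic function is at least a constant times a power of the distance to its zeros in that set. The third follows by compactness. Let $Y\subset\partial\Omega$ consist of the values $\sigma,\sigma'$ at the exceptional points.

Let $W_m$ be the sum of the principal parts of $\varphi^{-m}$ at the zeros of $\varphi$. Cauchy's formula gives
\[
\varphi(\sigma)^{-m}-W_m(\sigma)=\frac1{2\pi\ii}\int_{\partial V_{2a}}\frac{\varphi(\zeta)^{-m}}{\zeta-\sigma}\,d\zeta=O(e^{-2am}),\qquad\sigma\in\overline{V_a}.
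\]
Fix a zero $\sigma_0$ of $\varphi$ and put $l=k|Y|$. By Hermite interpolation, one can add to $W_m$ a function $H_m(\sigma)/(\sigma-\sigma_0)^l$ so that $\varphi^{-m}-W_m$ vanishes to order $k$ on $Y$. Here $H_m$ is a polynomial of degree less than $l$ with coefficients $O(e^{-2am})$. For $m\ge l$, the corrected function satisfies $W_m=\varphi^{-m}(1+g_m)$ on $\overline{V_a}$, where $g_m$ is holomorphic, is $O(e^{-am})$, and vanishes to order $k$ on $Y$. By the maximum principle, $|W_m|\le2e^{-am}$ outside $V_a$ for large $m$.

Put $v_m=-m^{-1}\log|W_m|$. Then $v_m\ge a-o(1)$ outside $V_a$. On $V_a$, the difference $v_m-v=-m^{-1}\log|1+g_m|$ tends to zero uniformly, and its gradient tends to zero uniformly near $\partial\Omega$. Near $p\in Y$ it is bounded in modulus by $o(1)|\sigma-p|^k$. In each case of \eqref{gap}, it follows that $v_m(\sigma')>v_m(\sigma)$ on $\chi^{-1}(\Omega)$ for large $m$. Therefore
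\[
u(x)=\overline{W_m(\chi(\iota x))}\big/W_m(\chi(x))
\]
is inner.
\end{proof}

\section{Approximation with Agents of Growing Dimension}

This section determines how fast the error decreases with $n$ and $q$. Convex domains are treated first.

\begin{proposition}\label{convex}
Let $D$ be a bounded convex domain with regular analytic boundary. There are a compact neighborhood $W$ of $\overline D$ and constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $d\ge1$, there is a balanced $f$ of type $(m+d,d)$ such that $\cS(f)$ and $D$ agree at all points of $W$ at distance at least $e^{-cmd}$ from $\partial D$.
\end{proposition}

\begin{proof}
Let $\Psi$ map the unit disk conformally onto the exterior of $D$, with $\Psi(0)=\infty$. It is univalent in a neighborhood of $|\xi|\le\varrho'$ for some $\varrho'>1$. Fix $1<\varrho<\varrho'$ and let $W=W_0\cup W_1$, where
\[
W_0=\C\setminus\Psi(\{|\xi|<\varrho'\})\subset D,\qquad W_1=\Psi(\{1/2\le|\xi|\le\varrho'\}).
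\]
Write $\sigma=\Psi(\xi_0)$ for $\sigma\in W_1$. The function $\psi(\xi,\sigma)=\xi(\Psi(\xi)-\sigma)$ is holomorphic and does not vanish at $\xi=0$. By univalence and compactness, there are $c_1,c_2>0$ such that, for $|\xi|\le\varrho$,
\[
|\psi|\le c_1\ \text{on }W,\qquad|\psi|\ge c_2\ \text{on }W_0,\qquad|\psi|\ge c_2|\xi-\xi_0|\ \text{on }W_1.
\]

Define
\[
g(w,\sigma)=\prod_{\xi^d=w}\psi(\xi,\sigma).
\]
This is a polynomial of degree at most $d$ in $\sigma$, and it is holomorphic in $w$ on the much larger disk $|w|\le\varrho^d$. There it satisfies $|g|\le c_1^d$ on $W$, $|g|\ge c_2^d$ on $W_0$, and $|g|\ge c_2^d|w-\xi_0^d|$ on $W_1$.

Let $g_m$ be its Taylor polynomial of degree $m$ in $w$, and put $\varepsilon=\varrho^{-md/2}$. For $|w|\le1$ and $\sigma\in W$, Cauchy's estimates give
\[
|g-g_m|\le\frac{c_1^d\varrho^{-md}}{\varrho-1}<c_2^d\varepsilon,
\]
provided that $m\ge m_0$, with $m_0$ independent of $d$. Hence $g_m$ has no zero in $|w|\le1$ if $\sigma\in W_0$ or $|\xi_0|\ge1+\varepsilon$. If $|\xi_0|\le1-\varepsilon$, then $g_m$ has no zero on $|w|=1$. In that case it has a zero in $|w|<1$ by Rouch\'e's theorem, because $g$ vanishes at $\xi_0^d$.

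The remaining points of $W$ are at distance $O(\varepsilon)$ from $\partial D$. This distance is less than $e^{-cmd}$ for $c=\frac14\log\varrho$ and large $m_0$. Let $Z_-$ and $Z_+$ consist of the points of $D$ and of $W\setminus D$, respectively, at distance at least $e^{-cmd}$ from $\partial D$. The set $Z_-$ is compact, convex and, for large $m_0$, nonempty.

Now put
\[
F(t,\sigma)=(t+1)^mg_m\Bigl(\frac{t-1}{t+1},\sigma\Bigr).
\]
All its roots have negative real part on $Z_-$, and one has positive real part on $Z_+$. The coefficient of $t^m$ is $g_m(1,\sigma)$, which has no zero in $Z_-\cup Z_+$ and can be made monic by scaling $F$. By convexity, each of its zeros $\sigma_k$ lies on the boundary of an open disk containing $Z_-$. So there is an affine $P_k$ with $P_k(\sigma_k)=1$ and $|P_k|<1$ on $Z_-$. Being injective, $P_k$ omits the value $1$ on $Z_+$. Proposition \ref{low} with $\ell=1$ completes the proof.
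\end{proof}

\begin{theorem}\label{upper}
For every analytic target $\Omega$ there are $c>0$ and $q_0$ such that $E_{n,q}(\Omega)\le e^{-cnq}$ whenever $n\ge q\ge q_0$.
\end{theorem}

\begin{proof}
Let $\Omega_1,\dots,\Omega_J$ be the components, and let $V_j$ be small disjoint closed Jordan neighborhoods of their closures. By Runge's theorem, there is a polynomial $\varphi_j$ that is close to the Riemann map of $\Omega_j$ near $V_j$ and close to zero on the other $V_i$. For a good enough approximation, $\varphi_j$ is univalent near $V_j$, the domain $D_j=\varphi_j(\Omega_j)$ is convex, and $\varphi_j(V_i)\subset D_j$ for $i\ne j$. The convexity holds because $\partial D_j$ is $C^2$-close to the unit circle.

Apply Proposition \ref{convex} to each $D_j$, obtaining a neighborhood $W^{(j)}$ and polynomials $f_j$. Shrink $V_j$ so that $\varphi_j(V_j)\subset W^{(j)}$. Take $Q$ from Lemma \ref{hilbert} for $\Ob$ and $\bigcup_jV_j$, and let $\ell$ bound the degrees of $Q$ and the $\varphi_j$. For $m\ge d\ge1$ with $m$ large, the polynomial
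\[
f(z,\sigma)=\bigl(z^\ell-Q(\sigma)\bigr)\prod_{j=1}^Jf_j\bigl(z^\ell,\varphi_j(\sigma)\bigr)
\]
is balanced of type $(3J\ell m,2J\ell d)$.

The first factor excludes all points outside $\bigcup_jV_j$ and no point of $\Omega$. For $\sigma\in V_j$, the factors with index $i\ne j$ are stable. The factor with index $j$ is stable exactly when $\sigma\in\Omega_j$, unless $\varphi_j(\sigma)$ is within $e^{-c_1md}$ of $\partial D_j$. Since $\varphi_j$ is bi-Lipschitz on $V_j$, one gets $\Delta(\cS(f),\Omega)\le c_2e^{-c_1md}$, where $c_1,c_2>0$ depend only on $\Omega$. Lemma \ref{real} gives a consensus region of type $(10J\ell m,4J\ell d)$ with at most this error. It remains to take $m=\lfloor n/(10J\ell)\rfloor$ and $d=\lfloor q/(10J\ell)\rfloor$.
\end{proof}

The lower bound combines \eqref{R} with the classical two-constants theorem.

\begin{theorem}\label{lower}
If an algebraic target $\Omega$ contains a mirror pair, there is $c'>0$ such that $E_{n,q}(\Omega)\ge e^{-c'nq}$ for all $n\ge q\ge1$.
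\end{theorem}

\begin{proof}
Since $\Omega=\Omega^*$, some point $x_1$ of a boundary surface $X$ has coordinates $a=(\sigma_1,\tau_1)\in\Omega\times\Omega$. Fix a closed ball of radius $\varrho$ about $a$ in $\Omega\times\Omega$, and a short compact arc $\beta$ of regular boundary points belonging to $X$. Let $M$ be real of type $(n,q)$ with $\Delta(\cS(M),\Omega)<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant depending on $\Omega$.

The ball lies in $\cS(M)\times\cS(M)$, so $R=R_M/R_M(a)$ has no zero in it. Factoring $R$ on each complex line through $a$ gives
\[
|R(b)|\le(1+\|b-a\|/\varrho)^{2nq},\qquad b\in\C^2.
\]
Thus, on any fixed bounded set, $R$ and its gradient are bounded by $c_1^{nq}$ with $c_1$ independent of $M$, $n$ and $q$.

For $p\in\beta$, consider the two points on the normal at distance $\varepsilon$ from $p$. One lies in $\cS(M)$ and the other does not, so $\partial\cS(M)$ passes within $\varepsilon$ of $p$. It follows that $|R(p,\bar p)|\le2c_1^{nq}\varepsilon$ on $\beta$.

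Remove from $X$ small disks about the poles of $\chi$ and $\chi\circ\iota$. On the remaining connected surface, $R(\chi,\overline{\chi\circ\iota})$ is holomorphic and bounded by $c_1^{nq}$. Let $\gamma>0$ be the harmonic measure at $x_1$ of the lift of $\beta$ in this surface slit along the lift. It does not depend on $M$. The two-constants theorem gives
\[
1=|R(a)|\le2c_1^{nq}\varepsilon^\gamma.
\]
Hence $E_{n,q}(\Omega)\ge\min\{\varepsilon_0,(2c_1^{nq})^{-1/\gamma}\}$.
\end{proof}

Taking $q=n$ in the two theorems gives the following.

\begin{corollary}\label{sqrt}
Let $\Omega$ be an analytic and algebraic target containing a mirror pair. As $\varepsilon\to0$, the least state dimension of a network \eqref{net} whose consensus region has error at most $\varepsilon$ is $\Theta\bigl(\sqrt{\log(1/\varepsilon)}\bigr)$.
\end{corollary}

\begin{remark}
For a lemniscate $\{|P|<1\}$ of degree $n$, the proof of Theorem \ref{lower} applies with $1-P(\sigma)\overline{P(\bar\tau)}$ in place of $R_M$. It shows that the error is at least $e^{-c'n}$. So the rate $e^{-cn^2}$ cannot be obtained from lemniscates of degree $O(n)$. Note that only dimensions are counted here; no bound on the entries or the conditioning of $A$, $C$ and $L$ is asserted.
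\end{remark}

\begin{example}
Let $\Omega$ be the image of the unit disk under $\varphi(\zeta)=\zeta+a\zeta^2$, with $0<a<1/4$. This target is convex, analytic and algebraic, and $r$ vanishes at all points $(\varphi(\zeta),\varphi(1/\zeta))$. The value $\zeta=-a$ shows that $\varphi(-a)$ and $0$ form a mirror pair in $\Omega$. Hence Corollary \ref{sqrt} applies, however small $a$ is, although for $a=0$ a scalar agent realizes the target exactly.
\end{example}

\section{Application to a Family of Ovals}

Let $\sn$ be the Jacobi function of modulus $\kappa\in(0,1)$. It is a map of degree two on the torus $X=\C/(4\KK\mathbf{Z}+2\ii\KK'\mathbf{Z})$. It identifies $w$ with $2\KK-w$, is real on the real axis, and has poles at $\ii\KK'$ and $2\KK+\ii\KK'$. For $0<y<1$, define
\[
\Omega_y=\{\sn w:|\im w|<y\KK'\}.
\]
Since $\sn$ is injective on the annulus $0<\im w<\KK'$, the set $\Omega_y$ is a connected analytic target, bounded by the image of $\im w=y\KK'$. The identity $|\sn w|=\kappa^{-1/2}$ on $\im w=\KK'/2$ shows that $\Omega_{1/2}$ is a disk. For other $y$, the addition theorem shows that the boundary is an oval of a quartic curve.

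\begin{theorem}\label{oval}
The following statements hold.
\begin{itemize}
\item[a)] If $y\le1/2$ is rational, then $\Omega_y$ is a consensus region.
\item[b)] If $y<1/2$ is irrational, then $\Omega_y$ is not a consensus region, but $E_{n,q}(\Omega_y)=0$ for some $(n,q)$.
\item[c)] If $y>1/2$, then $e^{-c'nq}\le E_{n,q}(\Omega_y)\le e^{-cnq}$ for $n\ge q\ge q_0$, with positive constants depending on $y$ and $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
The disk $\Omega_{1/2}$ is the region of the pencil $\sqrt\kappa\,\sigma$, so let $y\ne1/2$. The points $(\sigma,\bar\sigma)$ of the boundary are the values, for real $w$, of
\[
w\longmapsto\bigl(\sn(w+\ii y\KK'),\ \sn(w-\ii y\KK')\bigr).
\]
The two coordinates identify $w$ with $2\KK-2\ii y\KK'-w$ and with $2\KK+2\ii y\KK'-w$, respectively. These involutions differ, so the map is generically injective. Thus $X$ is the only boundary surface, with $\chi(w)=\sn(w+\ii y\KK')$, $\iota w=\bar w$, and
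\[
\chi^{-1}(\Omega_y)=\{-2y\KK'<\im w<0\}.
\]
The fixed points of $\iota$ form the circles $\im w=0$ and $\im w=-\KK'$.

If $y>1/2$, the second circle lies over $\Omega_y$ and gives mirror pairs. Theorems \ref{upper} and \ref{lower} then prove c).

Let $y<1/2$. The function $\sqrt\kappa\,\sn(w+\ii\KK'/2)$ has modulus one on the real axis and modulus less than one on $-\KK'<\im w<0$. It is therefore inner, and Theorem \ref{fixed} gives $E_{n,q}(\Omega_y)=0$ for some $(n,q)$.

The poles of $\chi$ are $x_1=\ii(1-y)\KK'$ and $x_2=x_1+2\KK$. By Abel's theorem, the divisor $m_1(\iota x_1-x_1)+m_2(\iota x_2-x_2)$ is principal if and only if $2\ii(m_1+m_2)(1-y)\KK'$ is a period, that is,
\[
(m_1+m_2)\,y\in\mathbf{Z}.
\]
For irrational $y$, this has no solution in nonnegative integers that are not both zero. Corollary \ref{abel} then proves b).

For rational $y$, choose $m\ge1$ with $my\in\mathbf{Z}$, and let $u$ have divisor $m(\iota x_1-x_1)$. The product $u\cdot\overline{u\circ\iota}$ has no zeros or poles and is positive on the real axis, so it equals one after scaling $u$. Then $u$ is holomorphic on the annulus $-\KK'\le\im w\le0$ and has modulus one on both boundary circles. Hence $|u|<1$ inside the annulus, and $u$ is an integral inner function. Theorem \ref{exact} proves a).
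\end{proof}

\begin{remark}
Both the realizable and the nonrealizable members of this family are dense in $0<y<1/2$. Exact realizability therefore cannot be decided by finitely many polynomial equations and inequalities in the coefficients of the boundary, even for ovals of degree four.
\end{remark}

\section{Conclusions}

This paper has studied the inverse problem for discrete-time consensus regions, with the agent and the gain both free. Among symmetric finite unions of bounded Jordan domains with disjoint closures, the consensus regions and their limits in fixed dimension have been characterized by inner functions on the boundary surfaces. For analytic algebraic targets with finitely many mirror pairs of distinct boundary points, a dichotomy has been obtained: either a fixed dimension suffices for every accuracy, or the best error is $e^{-\Theta(nq)}$ for large $q\le n$. Regions with touching components, matching rates for targets with corners, and the regions available to an agent given in advance are not determined here.

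\begin{thebibliography}{99}

\bibitem{andrievskii} V. V. Andrievskii, On the approximation of a continuum by lemniscates, \emph{J. Approx. Theory}, 105 (2000), 292--304.

\bibitem{bierstone} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES}, 67 (1988), 5--42.

\bibitem{bishop} C. J. Bishop, A. Eremenko and K. Lazebnik, On the shapes of rational lemniscates, arXiv:2407.14610.

\bibitem{davis} P. J. Davis, \emph{The Schwarz Function and Its Applications}, Mathematical Association of America, 1974.

\bibitem{davison} E. J. Davison, Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem, \emph{IEEE Trans. Automat. Control}, 21 (1976), 35--47.

\bibitem{duan} Z. Duan, G. Chen and L. Huang, Disconnected synchronized regions of complex dynamical networks, \emph{IEEE Trans. Automat. Control}, 54 (2009), 845--849.

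\bibitem{gkvw} A. Grinshpan, D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and H. J. Woerdeman, Stable and real-zero polynomials in two variables, \emph{Multidimens. Syst. Signal Process.}, 27 (2016), 1--26; arXiv:1306.6655.

\bibitem{gryazina} E. N. Gryazina and B. T. Polyak, Stability regions in the parameter space: D-decomposition revisited, \emph{Automatica}, 42 (2006), 13--26.

\bibitem{gu} G. Gu, L. Marinovici and F. L. Lewis, Consensusability of discrete-time dynamic multiagent systems, \emph{IEEE Trans. Automat. Control}, 57 (2012), 2085--2089.

\bibitem{gutman} S. Gutman and E. I. Jury, A general theory for matrix root-clustering in subregions of the complex plane, \emph{IEEE Trans. Automat. Control}, 26 (1981), 853--863.

\bibitem{henrion} D. Henrion and M. \v{S}ebek, Plane geometry and convexity of polynomial stability regions, arXiv:0801.2499.

\bibitem{jeltsch} R. Jeltsch and O. Nevanlinna, Stability of explicit time discretizations for solving initial value problems, \emph{Numer. Math.}, 37 (1981), 61--91.

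\bibitem{kummert} A. Kummert, Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix, \emph{Circuits Systems Signal Process.}, 8 (1989), 97--119.

\bibitem{ldc} Z. Li, Z. Duan and G. Chen, Consensus of discrete-time linear multi-agent systems with observer-type protocols, arXiv:1102.5599.

\bibitem{ldch} Z. Li, Z. Duan, G. Chen and L. Huang, Consensus of multiagent systems and synchronization of complex networks: a unified viewpoint, \emph{IEEE Trans. Circuits Syst. I}, 57 (2010), 213--224.

\bibitem{pecora} L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, \emph{Phys. Rev. Lett.}, 80 (1998), 2109--2112.

\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{you} K. You and L. Xie, Network topology and communication data rate for consensusability of discrete-time multi-agent systems, \emph{IEEE Trans. Automat. Control}, 56 (2011), 2262--2275.

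\end{thebibliography}

\end{document}
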